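# An Exponential Lower Bound for Linear Relaxations of $k$-Median Clustering with Outliers and Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear relaxations of *$k$-median clustering with $m$ outliers* whose constraints depend only on $k$, $m$ and the size $n$ of a ground set. The metric and the 0/1 demands, which say what points are present, enter through the objective. For $1\le\alpha\le n/\mathrm{polylog}\,n$ and suitable $k,m$, we prove that every such relaxation with integrality gap at most $\alpha$ has $2^{(n/\alpha)^{\Omega(1)}}$ inequalities. In this encoding, polynomial size therefore improves on the $O(n)$ gap of the natural relaxation by at most a polylogarithmic factor. When all demands equal one, we prove a narrower result: level $t$ of the Lasserre hierarchy has gap $\Omega(n/t^2)$.

## 1 Introduction

In the *$k$-median with outliers* problem (MO), one opens $k$ centers in a metric space, discards $m$ data points, and pays the total distance from the other data points to their centers. Charikar *et al.* [CKMN01] introduced the problem, and Chen [Che08] found the first constant factor approximation algorithm for it.

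Chen's algorithm has two branches. Both begin with a Lagrangian relaxation that yields one solution with at most $k$ centers and one with more than $k$. Usually the two can be merged. If the larger solution has exactly $k+1$ centers, however, the relaxation gives no usable bound, and the algorithm turns to successive local search.

One would like to replace this second branch by a stronger linear program, written down once for all inputs. We show that such a program must be exponentially large if it is fixed before the metric and the data points are known. This holds even for approximation ratios close to $n$.

**Related work.** Without outliers, the natural LP has constant integrality gap [CGTS02]. With outliers, Krishnaswamy, Li and Sandeep [KLS18] show that its gap is $\Omega(n)$, and also that it can be rounded within a factor of $7.081$ using $k+1$ centers. They obtain ratio $7.081+\varepsilon$ with $k$ centers by guessing part of the optimum and adding constraints that depend on the distances. The ratio was improved to $6.994+\varepsilon$ in [GMZ21]. A recent combinatorial algorithm for the $k$-means version appears in [Jia26].

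We know of no published gap for MO that goes beyond the natural LP. Hierarchy gaps are known for capacitated facility location [KM13] and minimum knapsack [KLM15, KPW21].

Lower bounds for arbitrary linear programs go back to Yannakakis [Yan91]. We use the framework of [BFPS15, BPZ15]. In particular, as in the encoding of the clique problem in [BFPS15], an instance lives on a subset of a fixed ground set. For clique, ratio $n^{1-\varepsilon}$ requires exponential size [BM13], but that problem is also NP-hard to approximate so well. For matching, exponential bounds are due to Rothvoss [Rot17]. They survive a constant shift of the slack matrix [BP15], and a recent preprint extends this to semidefinite programs [Ope26].

**Our contribution.** Consider relaxations on $n$ points whose constraints depend on neither the metric nor the 0/1 demands. Theorem 3.2 shows that, for suitable budgets, gap $n^{1-\varepsilon}$ requires $2^{n^{\Omega(\varepsilon)}}$ inequalities, and polynomial size forces gap $n/\mathrm{polylog}\,n$. This is tight up to the polylogarithmic factor, since the natural LP has gap at most $4n$. The bound is unconditional and assumes no symmetry.

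The hard instances are relabelings of a single ultrametric instance on which $k+1$ centers achieve cost zero. So the obstruction is the one that the second branch of Chen's algorithm addresses: giving up a single center.

The demands matter. Our proof uses points of demand zero, or of very small positive demand (Remark 6.2). It does not apply to an LP chosen after the data points are known, nor to one with distances in its constraints. For unit demands we prove only the Lasserre bound of Theorem 7.1.

The proof borrows several ideas.

- The basic instance is modeled on Gap Example 2 of [KLS18].
- Comparing distributions with different numbers of defects follows [Rot17].
- Approximating rectangle probabilities by polynomials follows Razborov [Raz03].
- Evaluating at a non-integral count is in the spirit of Grigoriev [Gri01].
- Our splitting of rectangles adapts [GLM+16, KMR17], and the spread pieces are analyzed with an inequality of Keller, Lifshitz and Marcus [KLM23].

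The new parts are the construction and an analysis that works for strongly correlated instance–solution pairs, with enough precision to give a nearly linear gap.

Section 3 gives the construction, and Section 4 its intuition and basic properties. Section 5 analyzes rectangles, and Section 6 completes the lower bound. Section 7 treats the Lasserre hierarchy.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(a)_i=a(a-1)\cdots(a-i+1)$, and $\log$ has base two. Distinct points may be at distance zero.

### 2.1 Linear relaxations

**Definition 2.1 (Instances and solutions.)** Fix $n,k,m$. An *instance* $I$ is a metric $d$ on $[n]$ together with a set $V\subseteq[n]$ of *data points*. These have demand one, and the other points have demand zero. A *solution* $S$ consists of a set $C\subseteq[n]$ of at most $k$ centers, a set $Z\subseteq[n]$ of at most $m$ outliers, and a map $\sigma:[n]\setminus Z\to C$. Let
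$$\mathrm{cost}(I,S)=\sum_{p\in V\setminus Z}d(p,\sigma(p)),\qquad \mathrm{opt}(I)=\min_S \mathrm{cost}(I,S).$$

The problem $\mathrm{MO}(k,V,m)$ of [Che08] also requires $C\subseteq V$. This changes the optimum by at most a factor of two, so Chen's algorithm is a constant factor approximation here too. On our hard instances the two optima are equal.

**Definition 2.2 (Linear relaxation.)** A *linear relaxation* for a family of instances consists of a polyhedron $Q$ in any dimension, a point $v_S\in Q$ for each solution, and an affine function $f_I$ for each instance, such that $f_I(v_S)=\mathrm{cost}(I,S)$. Its *size* is the number of inequalities defining $Q$; equations are free. Its value is $\mathrm{LP}(I)=\inf_Q f_I$. It has *gap at most $\alpha$* if $\mathrm{opt}(I)\le\alpha\,\mathrm{LP}(I)$ for every $I$ in the family.

An example is the *natural LP*. It minimizes $\sum_{p\in V}\sum_i d(i,p)a_{ip}$ over nonnegative variables subject to
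$$\sum_i a_{ip}+z_p=1,\qquad a_{ip}\le o_i,\qquad \sum_i o_i\le k,\qquad \sum_p z_p\le m .\tag{1}$$
The definition also covers any strengthening of (1) by auxiliary variables and valid inequalities that do not depend on the instance.

**Lemma 2.3 ([Yan91, BPZ15])** *If a relaxation of size $L$ satisfies $\mathrm{LP}(I)\ge\theta$ for every $I$ in the family, then $\mathrm{cost}(I,S)-\theta=\sum_{i=0}^{L}u_i(I)\,w_i(S)$ for some nonnegative functions $u_i,w_i$.*

*Proof:* By Farkas' lemma, on $Q$ the function $f_I-\theta$ is a nonnegative combination of the constant $1$ and the slacks of the $L$ inequalities. Evaluate this at $v_S$. ∎

### 2.2 Spread sets

Give $[R]^X$ the uniform measure $\nu$. Every real function on it has an orthogonal (Efron–Stein) decomposition $F=\sum_{T\subseteq X}F^{=T}$. Here $F^{=T}$ depends only on the coordinates in $T$ and has mean zero in each of them. For a nonempty set $A$, let $F_A=\mathbf 1_A/\nu(A)$.

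**Definition 2.4 (Spread.)** A nonempty set $A\subseteq[R]^X$ is *$K$-spread* if $\Pr_{x\in A}[x_T=z]\le (K/R)^{|T|}$ for all $T\subseteq X$ and $z\in[R]^T$.

**Theorem 2.5 ([KLM23, Theorem 1.5])** *There is an absolute constant $C_0$ with the following property. If $K>1$, the set $A$ is $K$-spread, and $1\le s\le\frac14\ln(1/\nu(A))$, then*
$$\sum_{|T|=s}\|F_A^{=T}\|_2^2\le\Big(C_0K^2\ln(1/\nu(A))/s\Big)^s .$$

**Corollary 2.6** *Let $r$ be sufficiently large and $K=8(r+1)$. If $A$ is $K$-spread and $\nu(A)\ge2^{-r}$, then $\sum_{|T|=s}\|F_A^{=T}\|_2^2\le r^{6s}$ for every $s\ge1$.*

*Proof:* For $s\le\frac14\ln(1/\nu(A))$, apply Theorem 2.5. Otherwise the sum is at most $\|F_A\|_2^2=1/\nu(A)\le e^{4s}$. ∎

### 2.3 Extrapolation

**Lemma 2.7** *Let $Y$ be a finite set of reals contained in an interval of length at least $H$, and suppose every point of the interval is within distance $g$ of $Y$. Let $\xi$ be a point of the interval, and suppose $\eta=2e_0^2g/H<1$ for a positive integer $e_0$. Then there are reals $(\lambda_b)_{b\in Y}$ with $\sum_b|\lambda_b|\le1/(1-\eta)$ such that $p(\xi)=\sum_b\lambda_bp(b)$ for every polynomial $p$ of degree at most $e_0$.*

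*Proof:* Let $\beta$ be the maximum of $|p|$ on the interval. Markov's inequality for polynomials gives $|p'|\le2e_0^2\beta/H$ there, so $\beta\le\max_Y|p|+\eta\beta$.

Thus $p|_Y\mapsto p(\xi)$ is a well-defined linear functional of norm at most $1/(1-\eta)$ with respect to the maximum norm. By the Hahn–Banach theorem, it extends to $\mathbb R^Y$ with the same norm. ∎

## 3 The construction

### 3.1 Parameters

Let $r$ be a sufficiently large integer, let $1\le J\le r/10$, and let $W=2^J$. The gap will be about $W$, and the size bound will be exponential in $r$. Put
$$M=r^7,\qquad D=r^{80},\qquad N=2DM,\qquad R=r^{340},\qquad U=4RW .$$
We make no attempt to optimize the exponents.

Define $b_0=0$ and $b_j=(W-b_{j-1})/2$ for $j\in[J]$. By induction, $b_j$ is a multiple of $W/2^j$ lying in $(0,W/2]$.

Let $c^*_j$ be $M$ plus the fractional part of $-3(-2)^{j-1}/W$, for $j\in[J]$. For any vector $c\in\mathbb R^J$, including $c^*$, we set $c_{J+1}=0$. Define
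$$t_j=2c^*_j+c^*_{j+1},\qquad q=\sum_{j=1}^Jc^*_j+\frac1W .$$
Each $t_j$ is an integer, because $2(-2)^{j-1}+(-2)^j=0$ and $2(-2)^{J-1}/W=\pm1$. So is $q$, because $-3\sum_j(-2)^{j-1}=(-2)^J-1$. Since $2b_j+b_{j-1}=W$, we also have
$$\sum_jt_jb_j=W\sum_jc^*_j=Wq-1.\tag{2}$$
The budgets are
$$k=(J+1)N+1-q,\qquad m=2RWq-R .$$

The ground set consists of the following disjoint sets:

- a *hub block* of $U$ points, containing a distinguished point $h$;
- $R$ *port points*, one for each label in $[R]$;
- for each *color* $j\in\{0,\dots,J\}$ and each label in $[R]$, a *block*, which has $U$ points if $j=0$ and $2Rb_j$ points otherwise.

Together these have $n_0\le(J+9)R^2W\le r^{681}W$ points. For $n>n_0$, we add $n-n_0$ padding points.

We describe instances and solutions by putting labels from $[R]$ into *slots*. A labeled slot of color $j$ names a block of color $j$. A labeled slot of the additional color $*$ names a port point. A labeling is *proper* if slots of the same color have distinct labels.

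### 3.2 The instances

There are $N$ *sites* of each type $j\in\{0,\dots,J\}$. Each site has $D$ slots of color $*$, called its *ports*, and the following *block slots*:

- type $0$: one slot of color $0$;
- type $1$: two slots of color $1$;
- type $j\ge2$: two slots of color $j$ and one of color $j-1$.

A proper labeling $x$ of these slots defines an instance $I(x)$. Its data points are the hub block, all port points, and the blocks named by $x$.

Each site is a *location*, holding the blocks and port points that its slots name. All other points of the ground set are at one further location, the *hub*. The hub and the sites of type $0$ are *heavy*, and the other sites are *light*. A heavy location holds at least $4RW$ data points, and a light one holds exactly $2RW+D$.

Points at the same location are at distance $0$. Two distinct heavy locations are at distance $1$, and any other two distinct locations are at distance $2W$. This is an ultrametric. The instances $I(x)$ differ only by permutations of the ground set.

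### 3.3 The solutions

A solution is described by three kinds of objects.

- There are $k-1$ *clusters*. Each has a *center slot* of color $*$, and $D$ *candidates* of every type $j\in\{0,\dots,J\}$. A candidate has the same block slots as a site of its type.
- There are $t_j$ *tokens* of color $j$, for each $j\in[J]$. Each has one slot of its color.
- There are $N$ *spares*, each with one slot of color $0$.

A proper labeling $y$ of these slots defines a solution $S(y)$. Its centers are $h$ and the port points named by center slots. Its outliers are the blocks named by tokens and the port points that are not centers. A block named in a candidate is assigned to the center of that cluster. Every center is assigned to itself, and all remaining points are assigned to $h$.

There are $k$ centers. By (2), there are at most $2R(Wq-1)+R=m$ outliers. Hence $S(y)$ is feasible.

The sites, clusters, tokens and spares have at most $r^{170}$ slots in total.

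### 3.4 The distributions

We call all of these sites, clusters, tokens and spares *objects*. A *part* is a small set of objects together with *links*, each of which joins a slot of a site to a slot of the same color in another object. For $c\in\mathbb R^J$, let $\ell(c)=q-\sum_jc_j$. Figure 1 lists the kinds $\tau$ of parts and assigns each an affine function $n_\tau(c)$.

| Kind $\tau$ | Objects and links | $n_\tau(c)$ |
|---|---|---|
| open, type $j\ge1$ | A site and a cluster. The site's block slots are linked to the corresponding slots of one candidate of its type. One port is linked to the center slot. | $N-c_j$ |
| open, type $0$ | The same, for a site of type $0$. | $N-\ell(c)$ |
| closed, type $j\ge1$ | A site, and one token linked to each of its block slots. | $c_j$ |
| merged | A site of type $0$, with its block slot linked to a spare. | $\ell(c)$ |
| idle spare | A single spare. | $N-\ell(c)$ |
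| idle token, color $j$ | A single token. | $t_j-2c_j-c_{j+1}$ |

*Figure 1: The kinds of parts.*

These numbers use every object exactly once. For example, the number of open parts is $(J+1)N-q=k-1$. Let
$$\Gamma=\{M-r-r^5,\dots,M-r\}^J .$$
For $c\in\Gamma$ we have $c^*_j-c_j\ge r$. It follows that
$$n_\tau(c)\ge r\ \text{ for every }\tau,\qquad \ell(c)\le r^6.\tag{3}$$

**Definition 3.1 (The distribution $\mu_c$.)** For $c\in\Gamma$, choose uniformly a partition $\pi$ of the objects into parts, including their links, with $n_\tau(c)$ parts of each kind $\tau$. Give every link a uniform label in $[R]$, shared by its two slots, and give every unlinked slot a uniform label. All labels are independent. Let $x$ be the resulting labeling of the sites and $y$ that of the other objects. The law of $(\pi,x,y)$ is $\mu_c$.

Each of $x$ and $y$ is uniform on its own.

### 3.5 The result

**Theorem 3.2** *Let $n$ be sufficiently large and $1\le\alpha\le n/(\log n)^{700}$. There are budgets $k,m$ and a family of instances with 0/1 demands on $[n]$ such that every linear relaxation (Definition 2.2) with gap at most $\alpha$ on this family has size at least*
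$$2^{(n/\alpha)^{1/700}}.$$
*The instances are relabelings of one ultrametric instance, on which $k+1$ centers and $m$ outliers suffice for cost zero.*

Taking $\alpha=n/(\log n)^{1400}$ rules out polynomial size. The next proposition, proved in Appendix A, shows that the theorem is nearly tight in $\alpha$.

**Proposition 3.3** *The natural LP has gap at most $4n$.*

## 4 Intuition and Correctness

### 4.1 Intuition

The center budget leaves $q$ locations without a center. The outlier budget is slightly too small for $q$ light locations, so every solution must pay about $U$. Fractionally, though, one can discard $q-1/W$ light locations and merge a $1/W$ fraction of a heavy location into the hub. This costs only $U/W$.

This fractional solution corresponds to $c^*$. At $c^*$ no token is idle and $\ell(c^*)=1/W$. But $c^*$ is not integral, so there is no distribution $\mu_{c^*}$. We show that a small LP cannot detect this.

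By Lemma 2.3, a small LP expresses the shifted cost through rectangles. The many ports and candidates keep each side from knowing which of its slots are linked to what. As a result, the probability of a rectangle under $\mu_c$ is essentially a low-degree polynomial in $c$. We evaluate this polynomial at $c^*$ and show that the result is almost nonnegative. The LP then behaves as if $\mu_{c^*}$ existed.

The chain of $J$ colors is what makes $c^*$ have denominator $2^J$ while every site has at most three block slots.

### 4.2 Correctness

**Lemma 4.1** *For proper $x$, we have $\mathrm{opt}(I(x))\ge U/2$. With $k+1$ centers the optimum is zero.*

*Proof:* There are $k+q$ locations, so any solution leaves some $q$ of them without a center. If these are all light, they hold at least $2RWq=m+R$ data points. At least $R$ of those are not outliers, and each pays $2W$. Otherwise they hold at least $2RW(q+1)>m+2RW$ data points, and each non-outlier among them pays at least $1$. In both cases the cost is at least $2RW=U/2$.

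With $k+1$ centers, cover every location except $q-1$ light ones. These hold $(q-1)(2RW+D)\le m$ data points, since $qD\le R$. ∎

Let $G$ be the event that both $x$ and $y$ are proper.

**Lemma 4.2** *The probability $\gamma=\mu_c(G)$ is the same for all $c\in\Gamma$, and $\gamma\ge1/2$. Under $\mu_c$, on the event $G$ we have $\mathrm{cost}(I(x),S(y))=U\ell(c)$.*

*Proof:* Every block slot of a site is linked, and so is every center slot. Hence $G$ says exactly that $y$ has distinct labels within each color $0,\dots,J$, and that the ports have distinct labels. Given $\pi$, the labels involved are independent, and their number in each color does not depend on $\pi$ or $c$. There are at most $r^{170}=\sqrt R$ of them, so $\gamma\ge1/2$.

Suppose $G$ holds. The hub block and the port points cost nothing. The blocks of an open site are assigned to a port point at that site. The blocks of a closed site are outliers. The block of a merged site is named in $y$ only by a spare, so its $U$ points are assigned to $h$, at distance $1$. ∎

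**Definition 4.3 (Pattern.)** A *pattern* $P$ is a set of disjoint parts with labels on all slots of their objects, equal along links. Let $|P|$ be its number of parts and $i_\tau(P)$ the number of kind $\tau$. It *occurs* if $\pi$ contains these parts and $(x,y)$ agrees with these labels. Let $p_P(c)$ be the probability of this under $\mu_c$.

Suppose $|P|\le r$. Conditioned on $P$ occurring, the remaining objects follow the experiment of Definition 3.1 with $n_\tau(c)-i_\tau(P)$ parts of kind $\tau$. We denote this residual distribution by $\mu_c^P$. In it, each side again has uniform labels.

**Lemma 4.4** *For $c\in\Gamma$,*
$$p_P(c)=\kappa_P\prod_\tau\big(n_\tau(c)\big)_{i_\tau(P)},\tag{4}$$
*where $\kappa_P>0$ does not depend on $c$. Likewise, if $|P|\le r$, the probability under $\mu^P_c$ that the partition contains $s$ given disjoint parts is a polynomial in $c$ of degree at most $s$.*

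*Proof:* The law of $\pi$ is invariant under permuting objects of the same kind, permuting the ports of a site, and permuting the candidates of one type in a cluster. These permutations act transitively on ordered tuples of disjoint parts of prescribed kinds. So all such tuples are equally likely to be contained in $\pi$.

Every $\pi$ contains exactly $\prod_\tau(n_\tau(c))_{i_\tau}$ such tuples. Both the total number of tuples and the probability of the prescribed labels are independent of $c$. This proves (4). The same argument applies to the residual experiment. ∎

We use (4) to define $p_P$ as a polynomial on all of $\mathbb R^J$.

## 5 Analysis of rectangles

A *rectangle* $A\times B$ is an event of the form $x\in A$, $y\in B$. Throughout this section, $K=8(r+1)$.

### 5.1 Spread rectangles

**Lemma 5.1** *Let $P$ be a pattern with $|P|\le r$. Let $A$ and $B$ be $K$-spread sets of labelings of the remaining slots on the two sides, each of measure at least $2^{-r}$. There is a polynomial $f$ of degree at most $r$ such that, for all $c\in\Gamma$,*
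$$|f(c)|\le\frac19\qquad\text{and}\qquad\left|\frac{\mu_c^P(A\times B)}{\nu(A)\nu(B)}-1-f(c)\right|\le2^{-r}.$$

*Proof:* All probabilities refer to $\mu^P_c$. For a set $T$ of disjoint links, let $T_1$ be its endpoints in sites and $T_2$ its other endpoints. Define
$$\langle T\rangle=\mathbf E\big[F_A^{=T_1}(x)\,F_B^{=T_2}(y)\big],$$
where each link of $T$ receives an independent uniform label. This number depends only on $T$, and $|\langle T\rangle|\le\|F_A^{=T_1}\|_2\,\|F_B^{=T_2}\|_2$.

Fix $\pi$ and expand $\mathbf E[F_A(x)F_B(y)\mid\pi]$ using the two decompositions. A term vanishes unless $\pi$ links its two sets of slots exactly to each other, since otherwise some label appears in just one factor and can be averaged out. Therefore
$$\frac{\mu_c^P(A\times B)}{\nu(A)\nu(B)}=1+\sum_{s\ge1}f_s(c),\qquad f_s(c)=\sum_{|T|=s}\Pr[T\subseteq\pi]\,\langle T\rangle ,$$
where $T\subseteq\pi$ means that all links of $T$ belong to $\pi$.

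Split the event $T\subseteq\pi$ according to the at most $s$ parts that contain the links of $T$. Lemma 4.4 then shows that $f_s$ is a polynomial of degree at most $s$. It suffices to prove that $|f_s(c)|\le10^{-s}$ on $\Gamma$, for we may then take $f=f_1+\dots+f_r$.

At least $N-r\ge DM$ spares, and at least as many sites of each type, remain. At most $M$ of the spares are merged, and at most $M$ sites of each type are closed. By the symmetries in Lemma 4.4, the merged spares and the closed sites of each type are independent uniform subsets, each of density at most $1/D$. Given the grouping of the objects, the linked candidate and the linked port of each open part are independent uniform choices among $D$ options.

Call a link *primary* if it ends in a candidate or a spare. Call it *secondary* if it ends in a token or a center slot. We need two estimates.

(i) Fix $s$ slots on the solution side, at least $s/2$ of which lie in candidates or spares. They meet at least $s/6$ candidates and spares. So the probability that all $s$ slots are linked is at most $D^{-s/6}$.

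(ii) Fix $s$ slots of sites. The probability that at least $s/2$ of them lie on secondary links is at most $2^sD^{-s/6}$. To see this, fix a subset of at least $s/2$ slots. Its block slots must lie in closed sites, and its ports must be linked. A site has at most three block slots, so this has probability at most $D^{-s/6}$. Now sum over the subsets.

Let $\mathcal T(\pi)$ consist of the $s$-sets $T\subseteq\pi$ with at least $s/2$ primary links. For fixed $\pi$, each of $T_1$ and $T_2$ determines $T$. By Cauchy–Schwarz, Corollary 2.6 and (i),
$$\mathbf E\sum_{T\in\mathcal T(\pi)}|\langle T\rangle|\le\Big(\mathbf E\sum_{T\in\mathcal T(\pi)}\|F_A^{=T_1}\|_2^2\Big)^{1/2}\Big(\mathbf E\sum_{T\in\mathcal T(\pi)}\|F_B^{=T_2}\|_2^2\Big)^{1/2}\le r^{6s}D^{-s/12}.$$
For the other $s$-sets, the same calculation using (ii) on the first factor gives $2^{s/2}r^{6s}D^{-s/12}$. Since $D=r^{80}$, we obtain
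$$|f_s(c)|\le(1+2^{s/2})\,r^{-2s/3}\le10^{-s}.\qquad ∎$$

### 5.2 Arbitrary rectangles

**Claim 5.2** *Every set $A\subseteq[R]^X$ has a partition $A^\circ,A_1,A_2,\dots$ with the following properties.*

(i) *The set $A^\circ$ is $K$-spread or has measure less than $2^{-r}$.*

(ii) *On each $A_i$, the labels of a nonempty set $T_i$ of slots take a fixed value $z_i$.*

(iii) $\sum_i(2/R)^{|T_i|}\le1/4$.

*Proof:* As long as the current set has measure at least $2^{-r}$ and is not $K$-spread, choose a violating pair $(T_i,z_i)$. Move the elements with $x_{T_i}=z_i$ into $A_i$. This removes a fraction $\varphi_i>(K/R)^{|T_i|}$ of the current set.

The measure is at least $2^{-r}$ before the last step, so $\prod(1-\varphi_i)\ge2^{-r}$ over the earlier steps. Hence $\sum_i\varphi_i\le r+1$, and
$$\sum_i(2/R)^{|T_i|}\le\sum_i(2/K)^{|T_i|}\varphi_i\le\frac{2(r+1)}{K}=\frac14.\qquad ∎$$

**Lemma 5.3** *For every rectangle $A_0\times B_0$, there are finitely many triples $(\omega_i,P_i,f^{(i)})$, independent of $c$, such that*
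$$\Big|\mu_c(A_0\times B_0)-\sum_i\omega_i\,p_{P_i}(c)\big(1+f^{(i)}(c)\big)\Big|\le6\cdot2^{-r}\qquad\text{for all }c\in\Gamma .$$
*Here $\omega_i\ge0$, the pattern $P_i$ has at most $r$ parts, and $f^{(i)}$ is a polynomial of degree at most $r$ with $|f^{(i)}|\le1/9$ on $\Gamma$.*

*Proof:* We build a tree. A node $(P,A,B)$ stands for the event that $P$ occurs and the remaining labels lie in $A\times B$. The root is $(\emptyset,A_0,B_0)$. A node with $|P|>r$ is *deep* and has no children.

At any other node, apply Claim 5.2 to both $A$ and $B$. This partitions $A\times B$ into $A^\circ\times B^\circ$, the sets $A_i\times B$, and the sets $A^\circ\times B_i$. The node keeps the first piece, and the other pieces are passed to children.

Consider $A_i\times B$, with its fixed labels $z_i$ on $T_i$. Split it according to the pattern $P'$ formed by the parts of $\pi$ that contain a slot of $T_i$. That is, $P'$ ranges over the patterns on the remaining objects that cover $T_i$, agree with $z_i$, and have a slot of $T_i$ in every part. For each such $P'$, create a child with pattern $P\cup P'$. Its two sets are the sections of $A_i$ and $B$ at the labels of $P'$.

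We have $1\le|P'|\le|T_i|$. Since $x$ is uniform under $\mu_c^P$,
$$\sum_{P'}p_{P\cup P'}(c)=p_P(c)\,R^{-|T_i|}.$$
Treat the pieces $A^\circ\times B_i$ in the same way. The resulting tree is finite and does not depend on $c$.

Give a node the weight $2^{|P|}p_P(c)$. By Claim 5.2 (iii), applied on both sides, its children have at most half its weight in total. The root has weight one, so
$$\sum_{\text{nodes}}2^{|P|}p_P(c)\le2.\tag{5}$$

The event $A_0\times B_0$ is the disjoint union of the events of the deep nodes and the kept pieces of the other nodes. By (5), the deep nodes contribute at most $2\cdot2^{-r}$. A kept piece with $\nu(A^\circ)<2^{-r}$ or $\nu(B^\circ)<2^{-r}$ has probability at most $2^{-r}p_P(c)$, so all such pieces contribute at most $2\cdot2^{-r}$.

Lemma 5.1 applies to every other kept piece and gives a triple with $\omega=\nu(A^\circ)\nu(B^\circ)\le1$. By (5), its errors add up to at most $2\cdot2^{-r}$. ∎

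## 6 Proof of the lower bound

### 6.1 Evaluating at $c^*$

Apply Lemma 2.7 in each coordinate, with $e_0=2r$, $g=r+1$, $H=r^5$ and $\xi=c^*_j$. Then $\eta\le1/r$. Taking products gives reals $(\lambda_c)_{c\in\Gamma}$ with
$$\sum_{c\in\Gamma}|\lambda_c|\le(1-1/r)^{-J}\le3,\qquad\sum_{c\in\Gamma}\lambda_c\,p(c)=p(c^*)\quad\text{whenever }\deg p\le2r.\tag{6}$$

Let $c^\circ=(M-r,\dots,M-r)\in\Gamma$ and $\ell^\circ=\ell(c^\circ)$, so that $r\le\ell^\circ\le r^2$. For a function $F(x,y)$, define
$$\Phi(F)=\sum_{c\in\Gamma}\lambda_c\,\mathbf E_{\mu_c}F+\frac{3}{W\ell^\circ}\,\mathbf E_{\mu_{c^\circ}}F .$$

**Lemma 6.1** *Every rectangle satisfies $\Phi(\mathbf 1_{A\times B})\ge-2^{5-r}$.*

*Proof:* We first show that every pattern with $|P|\le r$ satisfies
$$p_P(c^*)\ge-\frac{2}{W\ell^\circ}\,p_P(c^\circ).\tag{7}$$

If $P$ contains an idle token, then $p_P(c^*)=0$ by (4), since $t_j=2c^*_j+c^*_{j+1}$. So assume it contains none.

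Consider the linear factors of (4) that belong to kinds other than merged. There are at most $r$ of them. Each is at least $r^6$ at $c^\circ$ and changes by at most $r^2$ in passing to $c^*$. Their product is therefore positive at $c^*$, and at most twice its value at $c^\circ$.

Let $i$ be the number of merged parts. If $i=0$, then $p_P(c^*)>0$. Otherwise $1\le i\le r\le\ell^\circ$, and the remaining factor satisfies
$$|(1/W)_i|\le\frac{(i-1)!}{W}\le\frac{(\ell^\circ)_i}{W\ell^\circ}.$$
This proves (7).

Now let $\Psi=\sum_i\omega_i\,p_{P_i}(1+f^{(i)})$ be the polynomial given by Lemma 5.3. It has degree at most $2r$. By (6), $|f^{(i)}(c^*)|\le1/3$, so $1+f^{(i)}(c^*)\in[2/3,4/3]$. Also $1+f^{(i)}(c^\circ)\ge8/9$. Together with (7), these give
$$\Psi(c^*)\ge-\frac{8}{3W\ell^\circ}\sum_i\omega_i\,p_{P_i}(c^\circ)\ge-\frac{3}{W\ell^\circ}\,\Psi(c^\circ).$$
The coefficients in the definition of $\Phi$ have total absolute value at most $4$. By Lemma 5.3 and (6),
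$$\Phi(\mathbf 1_{A\times B})\ge\Psi(c^*)+\frac{3}{W\ell^\circ}\Psi(c^\circ)-24\cdot2^{-r}\ge-2^{5-r}.\qquad ∎$$

### 6.2 Putting things together

*Proof of Theorem 3.2:* Let $W=2^J$ be the least power of two with $W\ge10\alpha$, and let $r=\lfloor(n/20\alpha)^{1/681}\rfloor$. For large $n$, the assumption on $\alpha$ gives $J\le\log n\le r/10$. Also $n_0\le r^{681}W\le n$. Take the family of all $I(x)$ with $x$ proper. It has the stated structure, by Section 3.2 and Lemma 4.1.

Suppose a relaxation of size $L$ has gap at most $\alpha$. By Lemma 4.1, $\mathrm{LP}(I(x))\ge U/(2\alpha)\ge5U/W$. Define
$$F(x,y)=\frac{\mathrm{cost}(I(x),S(y))}{U}-\frac5W$$
when both labelings are proper, and $F(x,y)=0$ otherwise.

By Lemma 4.2, $\mathbf E_{\mu_c}F=\gamma\,(\ell(c)-5/W)$, which is affine in $c$. Hence, by (6),
$$\Phi(F)=\gamma\Big(\frac1W-\frac5W\Big)+\frac{3\gamma}{W\ell^\circ}\Big(\ell^\circ-\frac5W\Big)\le-\frac\gamma W\le-\frac1{2W}.\tag{8}$$

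On the other hand, Lemma 2.3 gives $F(x,y)=\sum_{i=0}^Lu_i(x)w_i(y)$ with nonnegative $u_i,w_i$, which we extend by zero to improper labelings. Each product is at most $\max F\le2Wn_0/U\le n_0$. After rescaling, we may assume $u_i\le1$ and $w_i\le n_0$. Then
$$u_i(x)w_i(y)=n_0\int_0^1\!\!\int_0^1\mathbf 1[u_i(x)>a]\;\mathbf 1[w_i(y)>n_0b]\,da\,db .$$
The integrand is the indicator of a rectangle, so Lemma 6.1 gives $\Phi(F)\ge-(L+1)\,n_0\,2^{5-r}$. Comparing this with (8), and using $W\le2^{r/10}$, we get
$$L+1\ge\frac{2^{r-6}}{Wn_0}\ge\frac{2^{4r/5-6}}{r^{681}}.$$
For large $n$, it follows that $L\ge2^{r/2}\ge2^{(n/\alpha)^{1/700}}$. ∎

**Remark 6.2** The size bound also holds with strictly positive demands, where a point pays its demand times its distance and still counts as one outlier. Give every point outside $V$ demand $n^{-2}$. The optimum does not decrease, and every cost grows by at most $2W/n\le U/(8W)$. So $\Phi(F)$ grows by at most $\gamma/(2W)$, and (8) holds with $-1/(4W)$ on the right. The rest of the proof is unchanged.

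**Remark 6.3** Theorem 3.2 also holds for $k$-means with outliers, and more generally for any fixed power $z\ge1$ of the distance. Replace the distance $2W$ by $(2W)^{1/z}$. The result is still an ultrametric, and all costs are the same as before.

## 7 Unit demands and the Lasserre hierarchy

Now let $V=[n]$. A solution to *level $t$ of the Lasserre hierarchy* over (1) is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $2t+1$, with $\tilde{\mathbf E}\,1=1$, that satisfies two conditions.

- It vanishes on multiples of the equations in (1) and of $v^2-v$, for each variable $v$.
- It satisfies $\tilde{\mathbf E}[p^2]\ge0$ and $\tilde{\mathbf E}[g\,p^2]\ge0$ for every inequality $g\ge0$ of the LP and every $p$ of degree at most $t$.

Its value is $\tilde{\mathbf E}$ applied to the objective. The argument below is in the style of the minimum knapsack gaps of [KLM15, KPW21].

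**Theorem 7.1** *For $t\ge1$ and $n\ge100t^2$, there is an instance with $n$ points of unit demand on which level $t$ of the Lasserre hierarchy over (1) has gap at least $n/(800t^2)$.*

*Proof:* Let $H=16t^2$ and $w=\lfloor n/(3H+2)\rfloor$. Then $w\ge2$ and $w\ge n/(100t^2)$.

Create $H$ light locations with $w$ points each and $H$ heavy locations with $2w$ points each. Put the remaining points, at least $2w$ of them, at a heavy hub. Two heavy locations are at distance $1$, and any other two locations are at distance $w$. Let $k=H+1$ and $m=Hw-1$.

Every solution leaves some $H$ locations without a center. If they are all light, some point pays $w$. Otherwise at least $w+1$ points pay at least $1$. So the optimum is at least $w$.

Fix one representative point at each location. For $T\subseteq[H]$, define a 0/1 assignment to the variables of (1) as follows.

- Open the hub and serve it locally.
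- For $i\notin T$, open the $i$th heavy location, serve it locally, and discard the $i$th light location.
- For $i\in T$, open the $i$th light location, serve it locally, and assign the $i$th heavy location to the hub.

This costs $2w|T|$. It satisfies every constraint except possibly the outlier budget, whose slack is $g=w|T|-1$.

Every variable is an affine function of the indicator vector of $T$. For uniform $T$ of size $b$, a product of $j$ distinct indicators has mean $(b)_j/(H)_j$. Hence, if $\deg p\le t$, the mean $\psi(b)$ of $p^2$ is a polynomial in $b$ of degree at most $2t$.

Apply Lemma 2.7 to $Y=[H]$ and the interval $[0,H]$, with $\eta=1/2$. It gives reals $\lambda_1,\dots,\lambda_H$, independent of $p$, with $\sum_b|\lambda_b|\le2$ and $\psi(0)=\sum_b\lambda_b\psi(b)$.

Give $T=\emptyset$ weight $1$, and spread weight $|\lambda_b|/(wb-1)$ uniformly over the sets of size $b\ge1$. Let $\tilde{\mathbf E}$ be the expectation under the normalized weights. Only the outlier budget needs checking, and $\tilde{\mathbf E}[g\,p^2]$ is a positive multiple of
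$$-\psi(0)+\sum_b|\lambda_b|\psi(b)\ge0 .$$
The total weight is at least one, so the value is at most $\sum_b|\lambda_b|\cdot2wb/(wb-1)\le8$. The gap is therefore at least $w/8$. ∎

## 8 Conclusions

For relaxations whose constraints depend on neither the metric nor the demands, the best polynomial-size gap for $k$-median with outliers is $n$, up to polylogarithmic factors. The same natural LP has constant gap when there are no outliers or when one more center is allowed. To remove that last center within a constant factor, an LP of polynomial size must use the instance in its constraints, as in [KLS18].

Our general bound concerns linear programs only. Extending it to arbitrary semidefinite programs would require a replacement for Lemma 5.3. It would also be interesting to determine the correct exponent in Theorem 3.2.

## References

[BFPS15] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 40(3), 2015.

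[BM13] M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *Proc. STOC*, 2013.

[BP15] G. Braun and S. Pokutta. The matching problem has no fully polynomial size linear programming relaxation schemes. *IEEE Trans. Inform. Theory*, 61(10), 2015.

[BPZ15] G. Braun, S. Pokutta, and D. Zink. Inapproximability of combinatorial problems via small LPs and SDPs. In *Proc. STOC*, 2015.

[CGK16] D. Chakrabarty, P. Goyal, and R. Krishnaswamy. The non-uniform $k$-center problem. In *Proc. ICALP*, 2016.

[CGTS02] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *J. Comput. Syst. Sci.*, 65(1), 2002.

[Che08] K. Chen. A constant factor approximation algorithm for $k$-median clustering with outliers. In *Proc. SODA*, 2008.

[CKMN01] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *Proc. SODA*, 2001.

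[GLM+16] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5), 2016.

[GMZ21] A. Gupta, B. Moseley, and R. Zhou. Structural iterative rounding for generalized $k$-median problems. In *Proc. ICALP*, 2021.

[Gri01] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10(2), 2001.

[Jia26] T. Jiang. A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers. arXiv:2612.26117, 2026.

[KLM15] A. Kurpisz, S. Leppänen, and M. Mastrolilli. On the hardest problem formulations for the 0/1 Lasserre hierarchy. arXiv:1510.01891, 2015.

[KLM23] N. Keller, N. Lifshitz, and O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, version of July 2023.

[KLS18] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. In *Proc. STOC*, 2018.

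[KM13] S. G. Kolliopoulos and Y. Moysoglou. Sherali-Adams gaps, flow-cover inequalities and generalized configurations for capacity-constrained facility location. arXiv:1312.0722, 2013.

[KMR17] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. STOC*, 2017.

[KPW21] A. Kurpisz, A. Potechin, and E. S. Wirth. SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization. In *Proc. ICALP*, 2021.

[Ope26] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[Raz03] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.*, 67(1), 2003.

[Rot17] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 64(6), 2017.

[Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43(3), 1991.

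## A Proof of Proposition 3.3

We use the rounding for $k$-center with outliers from [CGK16]. Let $\Delta$ be the value of an optimal solution to (1). For $p\in V$, let
$$\chi_p=\sum_{i:\,d(i,p)\le2\Delta}a_{ip}\le1 .$$
Data points have total assignment mass at most $1/2$ at distances greater than $2\Delta$. Hence $\sum_{p\in V}\chi_p\ge|V|-m-1/2$.

Repeatedly choose a remaining data point with largest $\chi_p$ as a *leader*, and remove the group of remaining data points within distance $4\Delta$ of it. The balls of radius $2\Delta$ around the leaders are disjoint. So the values $\chi_p$ of the leaders sum to at most $\sum_io_i\le k$.

It follows that the $k$ largest groups, or all groups if there are fewer, contain at least
$$\sum_{\text{leaders }p}\chi_p\cdot|\text{group of }p|\;\ge\;\sum_{p\in V}\chi_p\;\ge\;|V|-m-\tfrac12$$
data points. By integrality they contain at least $|V|-m$. Open their leaders and discard the data points of the other groups. The cost is at most $4\Delta n$. ∎
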